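\documentclass[12pt]{article}

\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\st}{s.t.}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Prob}{Prob}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\RR}{{\mathbb{R}}}

\title{A Duality-Free Proof of the Burer--Ye Rank Bound \\
for Nonconvex Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the main theorem of Burer and Ye on diagonal quadratically
constrained quadratic programs (QCQPs) in $n$ variables: if $f$ out of $n$
associated linear systems are feasible, then every optimal solution of the
Shor relaxation has rank at most $n-f+1$. The earlier proofs known to us rest
on conic duality or the Karush--Kuhn--Tucker theorem. We prove the bound by
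one explicit descent step, with no multipliers and none of the three original
regularity assumptions. The step also applies to a general QCQP at each
variable that is free of cross terms. Finally, we show that the theorem on
random QCQPs in the 2018 version of their paper is false as stated, already
for one random constraint.
\end{abstract}

\section{Introduction}

A {\em quadratically constrained quadratic program\/} (QCQP) is a problem in
$x \in \RR^n$ of the form
\begin{align}
\min \ \ & x^T C x + 2 c^T x \label{equ:qcqp} \\
\st \ \ & x^T A_i x + 2 a_i^T x \le b_i \ \ \forall \ i = 1, \ldots, m,
\nonumber
\end{align}
where $C$ and the $A_i$ are symmetric and possibly indefinite. Letting a
symmetric matrix $X$ stand in for $xx^T$ gives its {\em Shor relaxation\/}
\cite{Shor}:
\begin{align}
\min \ \ & C \bullet X + 2 c^T x \label{equ:sdp} \\
\st \ \ & A_i \bullet X + 2 a_i^T x \le b_i \ \ \forall \ i = 1, \ldots, m
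\nonumber \\
& Y(x,X) := \begin{pmatrix} 1 & x^T \\ x & X \end{pmatrix} \succeq 0.
\nonumber
\end{align}
Here $M \bullet N := \sum_{j,k} M_{jk} N_{jk}$. An optimal $Y(x,X)$ of rank one
has $X = xx^T$, and its vector $x$ then solves (\ref{equ:qcqp}).

\subsection{Rank bounds}

Write $r^*$ for the least rank of an optimal $Y(x,X)$. The classical bounds of
Barvinok \cite{Barvinok} and Pataki \cite{Pataki} control $r^*$ by counting
constraints. Burer and Ye \cite{BY} found a bound that uses the values of the
data. To a {\em diagonal\/} QCQP, meaning one with $C, A_1, \ldots, A_m$
diagonal, they attach one linear system per variable. Their main result
\cite[Theorem 1]{BY} says that, if $f$ of these systems are feasible, then all
optimal solutions of (\ref{equ:sdp}) have rank at most $n-f+1$. Their later
exactness statements are all derived from it.

We know of three earlier arguments for this theorem or for its case $f=n$.
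\begin{itemize}
\item Burer and Ye convert the linear systems to dual form by Farkas' lemma
and prove that every dual slack matrix has rank at least $f$. They then obtain
a complementary optimal pair from semidefinite strong duality.

\item Locatelli \cite[Theorems 2.1 and 3.1]{Loc} shows that (\ref{equ:sdp}) is
equivalent to a convex quadratic relaxation of the kind introduced by Ben-Tal
and den Hertog \cite{BdH}. He transfers Slater's condition to that problem and
analyzes its Karush--Kuhn--Tucker (KKT) multipliers. He states the case $f=n$,
but the argument extends easily to all $f$.

\item Wang and K{\i}l{\i}n\c{c}-Karzan \cite[Theorem 3 and Proposition 5]{WK}
recover exactness for $f=n$ from a more general theory, which does not need a
primal Slater point. They describe the relaxation by Lagrange multipliers,
using strong duality and a minimax theorem, and then study the faces of the
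multiplier set.
\end{itemize}

All three depend on an existence theorem for multipliers. In Section
\ref{sec:diagonal} we remove this dependence: a solution of the $j$-th linear
system is itself a way to improve any feasible point with $X_{jj} > x_j^2$.
The resulting proof takes two paragraphs and gives the theorem for every $f$
and every optimal solution.

Two ingredients are borrowed. Completing a prescribed diagonal with the
off-diagonal entries of $xx^T$ is the device behind \cite[Theorem 2.1]{Loc}.
Proving exactness by perturbing a relaxed solution is also a familiar
strategy, used for example in \cite{WK}, where the direction is extracted from
a face of the multiplier set. Our contribution is to see that the Burer--Ye
systems supply the direction directly, so that no dual analysis is needed.
Section \ref{sec:general} treats non-diagonal data.

\subsection{Rank bounds for random data}

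Theorem 3 of \cite{BY} asserts that $r^* = 1$ with probability tending to one
for a class of QCQPs whose constraint matrices have Gaussian eigenvalues. We
give no proof of that statement, because Section \ref{sec:random} contains a
counterexample to it. For approximate exactness in a related model with fixed
$m$, see \cite{WKgeo}.

All our references to \cite{BY} are to the version dated November 7, 2018.
Burer and Ye published a correction \cite{BYcorr} in 2021, whose text we have
not been able to consult. We make no assertion about the statements in it, and
we claim no priority for noticing the defects described in Sections
\ref{sec:general} and \ref{sec:random}.

\subsection{Assumptions and basic setup} \label{sec:setup}

The standing assumptions of \cite{BY} are that (\ref{equ:qcqp}) is feasible,
that some nonnegative combination of the $A_i$ is positive definite, and that
(\ref{equ:sdp}) is strictly feasible. Our rank bounds use none of them.

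We need two facts of linear algebra. First, with $W := X - xx^T$, the identity
\[
Y(x,X) = \begin{pmatrix} 1 & 0 \\ x & I \end{pmatrix}
\begin{pmatrix} 1 & 0 \\ 0 & W \end{pmatrix}
\begin{pmatrix} 1 & x^T \\ 0 & I \end{pmatrix}
\]
shows that
\begin{equation} \label{equ:schur}
Y(x,X) \succeq 0 \iff W \succeq 0, \qquad \rank Y(x,X) = 1 + \rank W.
\end{equation}
Second, if $W \succeq 0$ and $W_{jj} = 0$, then row $j$ of $W$ vanishes, since
$W_{jk}^2 \le W_{jj} W_{kk}$.

\section{Diagonal QCQPs} \label{sec:diagonal}

For each $1 \le j \le n$, consider the following linear system, whose unknowns
are a diagonal matrix $D$ and a scalar $d$:
\begin{align}
& C \bullet D + c_j d = -1 \label{equ:sys} \\
& A_i \bullet D + a_{ij} d \le 0 \ \ \forall \ i = 1, \ldots, m \nonumber \\
& D_{kk} \ge 0 \ \ \forall \ k \ne j. \nonumber
\end{align}
This is system (5) of \cite{BY} with the unknowns renamed. As in that paper,
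the {\em feasibility number\/} $f$ counts the indices $j$ for which it has a
solution.

\begin{theorem}[{\cite[Theorem 1]{BY}}, without regularity assumptions]
\label{the:main}
Suppose $C, A_1, \ldots, A_m$ are diagonal. Then every optimal solution
$(x,X)$ of (\ref{equ:sdp}) satisfies
\[
1 \le \rank Y(x,X) \le n - f + 1.
\]
\end{theorem}

\begin{proof}
Put $W := X - xx^T \succeq 0$, and let $(D,d)$ solve the $j$-th system
(\ref{equ:sys}). We claim that $W_{jj} = 0$. For $t > 0$, define $(x',X')$ by
\[
x' := x + t d e_j, \qquad
X'_{kk} := X_{kk} + 2t D_{kk}, \qquad
X'_{kl} := x'_k x'_l \ \ (k \ne l),
\]
where $e_j$ is the $j$-th coordinate vector. The data are diagonal, so by
(\ref{equ:sys}) this step lowers the objective by $2t$ and changes the left
side of constraint $i$ by $2t (A_i \bullet D + a_{ij} d) \le 0$. Moreover,
$X' - x'(x')^T$ is diagonal. Its $k$-th diagonal entry is
$W_{kk} + 2t D_{kk} \ge 0$ for $k \ne j$, and its $j$-th tends to $W_{jj}$ as
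$t \to 0$. If $W_{jj}$ were positive, then $(x',X')$ would be feasible for
small $t$, contradicting optimality.

Thus $W$ has at least $f$ zero diagonal entries, hence at least $f$ zero rows.
So $\rank W \le n - f$, and (\ref{equ:schur}) gives both inequalities.
\end{proof}

The proof covers instances that have no optimal multipliers. For
$\min \{ 2x : x^2 \le 0 \}$, system (\ref{equ:sys}) is solved by
$(D,d) = (0,-1)$, so $f = n = 1$. The semidefinite dual maximizes $-\lambda$
subject to
$\left(\begin{smallmatrix} \lambda & 1 \\ 1 & \mu \end{smallmatrix}\right)
\succeq 0$, and its supremum $0$ is not attained. Theorem \ref{the:main} also
allows equality constraints, written as pairs of inequalities.

Several coordinates can be moved at once. For $J \subseteq \{1,\ldots,n\}$,
consider the following system in a diagonal matrix $D$ and a vector
$d \in \RR^n$:
\begin{equation} \label{equ:sysJ}
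C \bullet D + c^T d = -1, \quad
A_i \bullet D + a_i^T d \le 0 \ \ \forall \ i, \quad
D_{kk} \ge 0, \ d_k = 0 \ \ \forall \ k \notin J.
\end{equation}

\begin{corollary} \label{cor:sets}
Suppose the data are diagonal, $1 \le p \le n$, and (\ref{equ:sysJ}) is
feasible whenever $|J| = p$. Then every optimal $Y(x,X)$ has rank at most $p$.
\end{corollary}

\begin{proof}
Suppose $W_{jj} > 0$ for all $j$ in some set $J$ of size $p$. Take a solution
of (\ref{equ:sysJ}) and repeat the step above with $x' := x + td$. For small
$t$, the diagonal matrix $X' - x'(x')^T$ has positive entries on $J$ and
nonnegative entries elsewhere, which again contradicts optimality. So $W$ has
at most $p-1$ nonzero rows.
\end{proof}

This is \cite[Corollary 1]{BY}, whose hypothesis is phrased there in dual
form. By Farkas' lemma, (\ref{equ:sysJ}) is feasible exactly when there is no
$y \le 0$ such that $C - \sum_i y_i A_i \succeq 0$ and
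\[
\Big[ C - \sum_i y_i A_i \Big]_{jj} = \Big[ c - \sum_i y_i a_i \Big]_j = 0
\ \ \forall \ j \in J.
\]
The case $J = \{j\}$ gives the second description of $f$ in \cite{BY}. This
translation plays no part in the two proofs above.

\section{General QCQPs} \label{sec:general}

Now let $C$ and the $A_i$ be arbitrary symmetric matrices. Call an index $j$
{\em isolated\/} if $C_{jk} = [A_i]_{jk} = 0$ for all $i$ and all $k \ne j$.
The descent step needs this property only at the index being moved.

\begin{theorem} \label{the:general}
If (\ref{equ:sys}) is feasible for $g$ isolated indices $j$, then every
optimal $Y(x,X)$ has rank at most $n - g + 1$.
\end{theorem}

\begin{proof}
For such a $j$, let $x' := x + t d e_j$. Form $X'$ from $X + 2tD$ by resetting
$X'_{jk} = X'_{kj} := x'_j x'_k$ for $k \ne j$. The data vanish in these
positions, so the objective and the constraints change as in Theorem
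\ref{the:main}. The matrix $X' - x'(x')^T$ splits into two diagonal blocks.
One is $W + 2tD$ with row and column $j$ deleted, which is positive
semidefinite. The other is a scalar tending to $W_{jj}$. Optimality therefore
forces $W_{jj} = 0$, and we conclude as before.
\end{proof}

Burer and Ye treat general QCQPs differently, by lifting them to diagonal
ones. Take $C$ diagonal, and let $\Lambda_i$ be the diagonal matrix of
eigenvalues of $A_i$. They consider diagonal unknowns $U, V_1, \ldots, V_m$
with
\begin{equation} \label{equ:lift}
C \bullet U = -1, \qquad \Lambda_i \bullet V_i \le 0 \ \ \forall \ i, \qquad
I \bullet U + \sum_{i=1}^m I \bullet V_i \le 0.
\end{equation}
Leaving one diagonal entry free and requiring the rest to be nonnegative gives
$n(m+1)$ systems. Their Theorem 2 states that $r^* = 1$ if all of these are
feasible. That statement holds vacuously.

\begin{proposition} \label{pro:vacuous}
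For $m \ge 1$, at least one of these $n(m+1)$ systems is infeasible.
\end{proposition}

\begin{proof}
Let $C_{jj}$ be the least diagonal entry of $C$. If $C_{jj} \ge 0$, free an
entry of $V_1$. Then $U \succeq 0$, so $C \bullet U \ge 0$. If $C_{jj} < 0$,
free $U_{jj}$. Then (\ref{equ:lift}) gives $I \bullet U \le 0$, so
\[
C \bullet U = C_{jj} \, (I \bullet U) +
\sum_{k \ne j} (C_{kk} - C_{jj}) U_{kk} \ge 0.
\]
Both cases contradict $C \bullet U = -1$.
\end{proof}

\section{Random General QCQPs} \label{sec:random}

In \cite[Theorem 3]{BY}, $C \succeq 0$, each $A_i$ has independent standard
Gaussian eigenvalues, and a ball constraint $x^T x \le \rho^2$ is appended. The
data $c, a_i, b$ are chosen independently, subject only to the assumptions
recalled in Section \ref{sec:setup}. In particular, they may be deterministic.
The assertion is that $\Prob(r^* = 1) \to 1$ as $n \to \infty$, provided
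$m \le n^q$ for a fixed $q$. No law is specified for the eigenvectors, so we
give a counterexample for every such law.

\begin{theorem} \label{the:random}
Fix $q$. For each $n \ge 3$, let $1 \le m \le n^q$, and let
$A_1, \ldots, A_m$ be random symmetric matrices, each with $n$ independent
standard Gaussian eigenvalues. There are deterministic vectors $c = c(n)$ such
that the QCQP with
\[
C = I, \qquad (a_1, b_1) = (-c, 1), \qquad
(a_i, b_i) = (0, \log n) \ \ \forall \ i \ge 2
\]
and the added constraint $x^T x \le 1$ always satisfies the three assumptions
of \cite{BY}, and yet $\Prob(r^* = 2) \to 1$ as $n \to \infty$.
\end{theorem}

\noindent The obstruction is deterministic.

\begin{lemma} \label{lem:gap}
Suppose the least eigenvalue $\lambda$ of a symmetric matrix $A$ is simple,
with unit eigenvector $v$. If $\lambda < -1$ and $2|c^T v| > 1 - \lambda$, then
the Shor relaxation of
\[
\min \{ x^T x + 2 c^T x \ : \ x^T A x - 2 c^T x \le 1, \ x^T x \le 1 \}
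\]
has a unique optimal solution $Y(x,X)$, and its rank is $2$.
\end{lemma}

\begin{proof}
Every feasible $(x,X)$ satisfies
\[
I \bullet X + 2 c^T x \ \ge \ (I + A) \bullet X - 1
\ \ge \ (1 + \lambda) (I \bullet X) - 1 \ \ge \ \lambda.
\]
The last two inequalities are both tight exactly when $X = vv^T$. In that case
$X \succeq xx^T$ forces $x = \tau v$, and the first inequality is tight exactly
when $\tau = (\lambda - 1)/(2 c^T v)$. By hypothesis $|\tau| < 1$. So this
point is feasible, it is the only optimal one, and
$X - xx^T = (1 - \tau^2) vv^T$ has rank one. Now apply (\ref{equ:schur}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:random}]
All right-hand sides are positive. Hence $x = 0$ is feasible for the QCQP, and
$(0, \epsilon I)$ is strictly feasible for the relaxation when $\epsilon > 0$
is small. The ball constraint has a positive definite matrix. So the three
assumptions hold.

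Let $\lambda$ be the least eigenvalue of $A_1$, which is almost surely simple,
and let $v$ be a corresponding unit eigenvector. If $z$ is a standard Gaussian
vector independent of $A_1$, then $z^T v$ is standard Gaussian, so
$\Prob(\sqrt{n}\,|z^T v| \le \log n) \le (\log n)/\sqrt{n}$. By Fubini's
theorem, some fixed value $c$ of $\sqrt{n}\, z$ satisfies
$\Prob(|c^T v| \le \log n) \le (\log n)/\sqrt{n}$.

With this $c$, consider the event that $|c^T v| > \log n$, that $\lambda$ is
simple and less than $-1$, and that all $mn$ eigenvalues lie in
$[-\log n, \log n]$. Its complement has probability at most
\[
\frac{\log n}{\sqrt{n}} + \Phi(1)^n + 2 n^{q+1} e^{-(\log n)^2/2} \ \to \ 0,
\]
where $\Phi$ is the standard Gaussian distribution function. On the event, the
constraints with $i \ge 2$ are redundant in the relaxation, because
$A_i \bullet X \le (\log n)(I \bullet X) \le \log n$. Also
$2|c^T v| > 2 \log n \ge 1 + \log n \ge 1 - \lambda$. Lemma \ref{lem:gap} now
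gives $r^* = 2$.
\end{proof}

The QCQP attains its minimum, so $r^* = 2$ means that the value of the
relaxation is strictly smaller. The example uses the freedom in $c$ and $a_1$
that the statement in \cite{BY} allows. It does not address narrower models in
which these vectors have, say, independent standard Gaussian entries.

Finally, we locate the gap in the argument of \cite{BY}. For each $k$ and $j$,
that argument seeks a diagonal $V$, nonnegative except possibly at $V_{jj}$,
with
\[
B_k \bullet V = -1, \qquad \Lambda_k \bullet V = 0, \qquad I \bullet V = 0,
\]
where $B_k$ is a random diagonal matrix. It treats the feasibility of
different basic solutions as independent events, although the bases share
columns. If $j$ indexes the least eigenvalue of $A_k$, then the last two
equations give
\[
\sum_{l \ne j} \big( [\Lambda_k]_{ll} - [\Lambda_k]_{jj} \big) V_{ll} = 0.
\]
Almost surely all coefficients here are positive. Together with
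$I \bullet V = 0$, this forces $V = 0$, so that system is infeasible. The
deterministic bound in Theorem \ref{the:main} is unaffected.

\begin{thebibliography}{9}

\bibitem{Barvinok}
A.~I. Barvinok.
Problems of distance geometry and convex properties of quadratic maps.
{\em Discrete Comput. Geom.}, 13:189--202, 1995.

\bibitem{BdH}
A.~Ben-Tal and D.~den Hertog.
Hidden conic quadratic representation of some nonconvex quadratic optimization
problems.
{\em Math. Program.}, 143:1--29, 2014.

\bibitem{BY}
S.~Burer and Y.~Ye.
Exact semidefinite formulations for a class of (random and non-random)
nonconvex quadratic programs.
arXiv:1802.02688, version dated November 7, 2018. Published in
{\em Math. Program.}, 181:1--17, 2020.

\bibitem{BYcorr}
S.~Burer and Y.~Ye.
Correction to: Exact semidefinite formulations for a class of (random and
non-random) nonconvex quadratic programs.
{\em Math. Program.}, 190:845--848, 2021.

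\bibitem{Loc}
M.~Locatelli.
KKT-based primal-dual exactness conditions for the Shor relaxation.
{\em J. Global Optim.}, 86:285--301, doi:10.1007/s10898-022-01258-5.
Numbering as in arXiv:2011.05033.

\bibitem{Pataki}
G.~Pataki.
On the rank of extreme matrices in semidefinite programs and the multiplicity
of optimal eigenvalues.
{\em Math. Oper. Res.}, 23:339--358, 1998.

\bibitem{Shor}
N.~Z. Shor.
Quadratic optimization problems.
{\em Soviet J. Comput. Systems Sci.}, 25:1--11, 1987.

\bibitem{WK}
A.~L. Wang and F.~K{\i}l{\i}n\c{c}-Karzan.
On the tightness of SDP relaxations of QCQPs.
{\em Math. Program.}, 193:33--73, 2022. Numbering as in arXiv:1911.09195.

\bibitem{WKgeo}
A.~L. Wang and F.~K{\i}l{\i}n\c{c}-Karzan.
A geometric view of SDP exactness in QCQPs and its applications.
arXiv:2011.07155, 2020.

\end{thebibliography}

\end{document}
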